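\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\large\bf Optimal complexity of first-order methods for $C^2$ functions\\
under the Polyak--\L{}ojasiewicz inequality
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\textbf{Abstract.}
Under the Polyak--\L{}ojasiewicz (PL) inequality, momentum accelerates on every $C^2$ function close enough to its minimizers, but no first-order method accelerates uniformly over all functions with Lipschitz gradient. We determine the complexity between these two cases. Consider $L$-smooth, $\mu$-PL functions with $\kappa=L/\mu\ge2$ whose Hessian has a given modulus of continuity $\omega$. For every $\omega$, and for given bounds on the initial gap and the initial distance to the minimizers, we find the dimension-free minimax number of first-order queries up to absolute constants. The answer is an explicit integral, valid for all accuracies $\varepsilon$ below a fixed fraction of an effective initial gap. The lower bound covers all randomized methods. The upper bound is attained by a restarted Nesterov method that knows only $L$, preceded by a short convex phase when the distance bound is used. For an $H$-Lipschitz Hessian and an initial distance $R$ with $\mu\le HR\le L$, the complexity is of order $\sqrt\kappa\,\big((HR/\mu)^{3/8}+\log(HR^3/\varepsilon)\big)$.

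\medskip
\textbf{Keywords:} Nesterov's accelerated gradient method, Polyak--\L{}ojasiewicz inequality, oracle complexity, modulus of continuity

\medskip
\textbf{MSC codes.} 65K05, 90C26, 90C30, 90C60
\par}

\section{Introduction}
This paper concerns the number of function and gradient evaluations needed to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x)
\end{equation}
when $f$ is twice continuously differentiable, possibly nonconvex, and $d$ is large. The basic accelerated scheme for \eqref{problem} is Nesterov's accelerated gradient method (NAG),
\begin{equation}\label{NAG}
y^n=x^n+\beta v_n,\qquad x^{n+1}=y^n-\alpha\nabla f(y^n),\qquad v_{n+1}=x^{n+1}-x^n .
\end{equation}
If $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$, then NAG reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. This order is optimal \cite{NY}, and it improves on the $O(\kappa\log(1/\varepsilon))$ steps of gradient descent.

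The bound for gradient descent needs only the Polyak--\L{}ojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$, which allows nonconvexity and non-isolated minimizers \cite{Polyak}. For acceleration under this inequality there are results in both directions. Yue, Fang and Lin \cite{YFL} proved an $\Omega(\kappa\log(1/\varepsilon))$ lower bound for $L$-smooth PL functions; see \cite{MKT} for other \L{}ojasiewicz exponents. On the other hand, a $C^2$ PL function has a Morse--Bott structure near its minimizers \cite{RB}, and momentum does accelerate there. Kassing and Weissmann \cite{KW} proved this for the Heavy Ball method and $f\in C^4$. Feng and Yuan \cite{FY} showed that $f\in C^2$ suffices for NAG: in a sufficiently small neighborhood of a minimizer, its rate is arbitrarily close to the optimally tuned rate $1-2/\sqrt{3\kappa+1}$ of the quadratic case \cite{LRP}. Other positive results use geometric or aiming conditions \cite{GW,Hermant}.

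These local theorems do not say how large the neighborhood is or how much work is needed to reach it. The lower bound of \cite{YFL} does not answer these questions either, since it places no restriction on the variation of the Hessian. The quantitative content of the $C^2$ assumption is a modulus of continuity $\omega$ of $\nabla^2f$. We therefore ask for the complexity of \eqref{problem} as a function of $\omega$.

\medskip
\textbf{Our contribution.}
We answer this question for every modulus, up to absolute constants, in the dimension-free oracle model. Let $\nu(t)$ be the solution of $\nu=\omega(\sqrt{\mu t}/\nu)$, truncated to $[\mu,L]$. Let $\bar\omega$ be $\omega$ truncated to the same interval. Suppose that $\kappa\ge2$, that the initial gap is at most $\Delta$, and that the initial distance to the minimizers is at most $R$. We prove that the minimax number of queries is of order
\[
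\int_\varepsilon^{\Delta_*}\frac{\sqrt{L\,\nu(t)}}{\mu}\,\frac{dt}{t},
\qquad \Delta_*=\min\{\Delta,\ \bar\omega(R)R^2\},
\]
whenever $\varepsilon/\Delta_*$ is below an absolute constant. The integrand is $\sqrt\kappa$ for quadratics and $\kappa$ when the Hessian is only bounded. It follows that the accelerated bound holds with a uniform constant from distance $R$ exactly when $\bar\omega(R)=O(\mu)$. The upper bound in terms of $\Delta$ needs the hypotheses only on a ball, so it applies in the local setting of \cite{FY}. Unlike \cite{FY}, we do not track the constant in the asymptotic rate.

The proofs use several ideas from the study of stationary points. For the upper bound, restarts with averaging come from Li and Lin \cite{LL}. Momentum $\beta=1$, a trapezoidal error estimate and adaptation to an unknown H\"older exponent were used for the Heavy Ball method by Marumo and Takeda \cite{MT}; see \cite{Orvieto} for related discrete energies. For H\"older moduli, our upper bound in terms of $\Delta$ can also be derived by restarting the method of \cite{MT}. We give an energy identity for NAG that treats all moduli at once.

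The lower bound is the main part of the paper. It uses the monotone gates and random rotations of Carmon et al.\ \cite{CDHS}, the quadratic blocks with which Zhou \cite{Zhou} proved the sharp $\varepsilon^{-7/4}$ bound for stationarity, and a sequence of decreasing scales as in \cite{YFL}. Zhou's bound was extended to randomized methods in \cite{Zhang,ZSS}. Our treatment of randomization follows the idea of the block Krylov reduction of Chewi et al.\ \cite{Chewi}. Lower bounds for stationarity do not imply ours, because our function must satisfy the PL inequality everywhere and must have a minimizer near the starting point. We obtain both properties from a new device. When a long chain of blocks has been traversed, one extra variable locks itself in place and switches the chain off, so that the optimal value of every block returns to zero.

Section~\ref{Sec2} gives the setting and the theorems, and Section~\ref{Sec3} proves them. Section~\ref{Sec4} evaluates the complexity for specific moduli, and Section~\ref{Sec5} concludes.

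\section{Preliminaries and main results}\label{Sec2}
\subsection{Problem settings, notations, and properties}
Throughout, $\mu>0$ and $\kappa=L/\mu\ge2$. The letters $c,C$ denote positive absolute constants whose values may change, and $a\approx b$ means $cb\le a\le Cb$.

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing. It is continuous and satisfies
\begin{equation}\label{mod}
\omega(r)\min\{1,s/r\}\le\omega(s),\qquad r,s>0 .
\end{equation}
Constant moduli are allowed. On a compact ball, the Hessian of any $C^2$ function has a modulus with $\omega(0+)=0$, namely the least concave majorant of its usual modulus of continuity. Our hypotheses on $f$ are
\begin{equation}\label{hyp}
\|\nabla^2f(x)\|\le L,\quad
\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|),\quad
0\le2\mu\big(f(x)-f_*\big)\le\|\nabla f(x)\|^2 .
\end{equation}

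\begin{definition}
Let $\Delta,R\in(0,\infty]$, not both infinite. The class $\mathcal F(\Delta,R)$ consists of all $f\in C^2(\R^d)$, $d\ge1$, that satisfy \eqref{hyp} on $\R^d$ with $f_*=\min f$, have $f(0)-f_*\le\Delta$, and have a minimizer of norm at most $R$.

A query at $x$ returns $(f(x),\nabla f(x))$. A randomized method chooses its queries and its output as measurable functions of a random seed and the previous answers. The complexity $\cN(\varepsilon,\Delta,R)$ is the least $T$ such that, in each dimension, some randomized method with $T$ queries outputs a point with $f-f_*\le\varepsilon$ with probability at least $1/2$ on every $f\in\mathcal F(\Delta,R)$.
\end{definition}

For $\tau>0$, the function $\lambda\mapsto\lambda-\omega(\tau/\lambda)$ is continuous and strictly increasing on $(0,\infty)$. Let $\hat\nu(\tau)$ be its zero, with $\hat\nu=0$ if $\omega\equiv0$. Define
\[
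\nu(t)=\min\big\{L,\max\{\mu,\hat\nu(\sqrt{\mu t})\}\big\},\qquad
\bar\omega(r)=\min\big\{L,\max\{\mu,\omega(r)\}\big\},
\]
\[
\cI(\varepsilon,\Delta)=\int_\varepsilon^\Delta\frac{\sqrt{L\nu(t)}}{\mu}\,\frac{dt}{t},\qquad
\Delta_R=\bar\omega(R)R^2,\qquad \Delta_*=\min\{\Delta,\Delta_R\},
\]
where $\Delta_R=\infty$ if $R=\infty$. The function $\bar\omega$ is again a modulus. For $\nu=\nu(t)$, the definition gives
\begin{equation}\label{nu1}
\omega(\sqrt{\mu t}/\nu)\le\nu\ \text{ if }\nu<L,\qquad
\omega(\sqrt{\mu t}/\nu)\ge\nu\ \text{ if }\nu>\mu .
\end{equation}
For $a\ge1$, \eqref{mod} implies $\hat\nu(\tau)\le\hat\nu(a\tau)\le\sqrt a\,\hat\nu(\tau)$, and hence
\begin{equation}\label{nu2}
\nu(t)\le\nu(at)\le a^{1/4}\nu(t).
\end{equation}
In particular, if $\varepsilon\le\Delta/2$, then widening $[\varepsilon,\Delta]$ by bounded factors at its ends increases $\cI(\varepsilon,\Delta)$ by at most a bounded factor.

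\subsection{Main results}
We first describe the method. It keeps a point $x$ and a tolerance $\tau$. Initially $x=x_{\rm in}$ and $\tau=\|\nabla f(x_{\rm in})\|$, and the method stops at once if this number is zero.

\medskip\noindent
\textbf{Restarted NAG.} Repeat the following \emph{epoch}.
\begin{enumerate}
\item Run \eqref{NAG} with $\alpha=1/L$, $\beta=1$, $x^0=x$ and $v_0=0$. Put
\[
V_n=\max_{j\le n}\|v_j\|,\qquad D_n=f(x)-\min_{j\le n}f(x^j),\qquad \bar y^n=\frac1n\sum_{j=0}^{n-1}y^j .
\]
Stop at the first $n\ge1$ for which
\begin{equation}\label{stop}
D_n<\tfrac18LV_n^2\qquad\text{or}\qquad L\|v_n\|\le\tfrac12n\tau .
\end{equation}
\item Replace $x$ by a point of least value among $x^0,\dots,x^n,\bar y^n$.
\item If $\|\nabla f(\bar y^n)\|\le\tau$, call the epoch \emph{successful} and halve $\tau$.
\end{enumerate}
An epoch of length $n$ uses at most $3n$ queries. The only parameter of the method is $L$.

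\begin{thm}\label{Upper}
There is an absolute constant $C_*$ with the following property. Let $f$ be $C^2$ and satisfy \eqref{hyp}, for some number $f_*$, on the closed ball $B$ with center $x_{\rm in}$ and radius $C_*\sqrt{\Delta/\mu}$, where $f(x_{\rm in})-f_*\le\Delta<\infty$. Then restarted NAG stays in $B$ and converges to a point at which $f=f_*$. For every $0<\varepsilon\le\Delta/2$, its current point satisfies $f(x)-f_*\le\varepsilon$ after at most $C\,\cI(\varepsilon,\Delta)$ queries.
\end{thm}

Our main theorem shows that no method does better, and it gives the exact effect of the initial distance.

\begin{thm}\label{Minimax}
There is an absolute constant $c_0\in(0,1/2]$ such that, for every modulus $\omega$, every $\kappa\ge2$ and every $0<\varepsilon\le c_0\Delta_*$,
\[
\cN(\varepsilon,\Delta,R)\approx\cI(\varepsilon,\Delta_*).
\]
The upper bound is attained by a deterministic method. The lower bound already holds for the $C^\infty$ functions in $\mathcal F(\Delta,R)$, in sufficiently high dimension.
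\end{thm}

As a consequence we obtain the size of the neighborhood in which acceleration is possible.

\begin{thm}\label{Radius}
Let $0<R<\infty$, $\Delta\ge\Delta_R$ and $\Gamma=\bar\omega(R)/\mu$. Let $A(R)$ be the least number such that
\[
\cN(\varepsilon,\Delta,R)\le A(R)\,\sqrt\kappa\,\log(\Delta_R/\varepsilon)\quad\text{for all }0<\varepsilon\le c_0\Delta_R .
\]
Then $c\,\Gamma^{3/8}\le A(R)\le C\,\Gamma^{1/2}$.
\end{thm}

Both exponents occur, as Section~\ref{Sec4} shows.

\section{Proof of main results}\label{Sec3}
\subsection{Technical lemmas}
The first two lemmas concern one epoch. In both we assume that \eqref{hyp} holds on a convex set containing the points generated up to step $n$. Write $g_j=\nabla f(y^j)$, so that
\begin{equation}\label{rec}
v_{j+1}=v_j-g_j/L,\qquad y^{j+1}-y^j=v_{j+1}-g_j/L=2v_{j+1}-v_j .
\end{equation}

\begin{lemma}\label{Energy}
Let $\delta_j=f(y^{j+1})-f(y^j)-\frac12\ip{g_j+g_{j+1}}{y^{j+1}-y^j}$. Then, for $n\ge1$,
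\[
f(x^n)+\frac L4\|v_n\|^2\le f(x^0)+\sum_{j=0}^{n-2}\delta_j .
\]
\end{lemma}
\begin{proof}
Define $W_j=f(y^j)+\frac L2\ip{v_j}{v_{j+1}}-\frac1{4L}\|g_j\|^2$. We have $g_j+g_{j+1}=L(v_j-v_{j+2})$ and
\[
2\ip{g_j+g_{j+1}}{g_j}=\|g_j+g_{j+1}\|^2+\|g_j\|^2-\|g_{j+1}\|^2 .
\]
Inserting $y^{j+1}-y^j=v_{j+1}-g_j/L$ in the definition of $\delta_j$ therefore gives
\[
W_{j+1}-W_j=\delta_j-\frac1{4L}\|g_j+g_{j+1}\|^2\le\delta_j .
\]
Moreover $W_0\le f(x^0)$. By \eqref{rec} and the descent lemma,
\[
W_j=f(y^j)-\frac{\|g_j\|^2}{2L}+\frac L4\big(\|v_j\|^2+\|v_{j+1}\|^2\big)\ge f(x^{j+1})+\frac L4\|v_{j+1}\|^2 .
\]
Taking $j=n-1$ proves the claim.
\end{proof}

The errors $\delta_j$ vanish for every quadratic, convex or not. Thus only the variation of the Hessian enters the next lemma.

\begin{lemma}\label{Epoch}
Suppose that an epoch with tolerance $\tau$ reaches step $n\ge1$.
\begin{enumerate}
\item[(a)] We have $D_n\ge LV_n^2/288$, and $V_n\le6V_{n-1}$ if $n\ge2$. Unless $n=1$ and the epoch ends successfully there, we also have
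\[
LV_n\ge n\tau/4,\qquad n\le C\sqrt{LD_n}/\tau,\qquad nV_n\le CD_n/\tau .
\]
\item[(b)] If the epoch ends unsuccessfully at step $n$, then $D_n\ge c\,n\tau^2/\sqrt{L\nu}$, where $\nu=\nu(\tau^2/\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The descent lemma gives $D_1\ge LV_1^2/2$. If $LV_1\le\tau/2$, the epoch ends successfully at $n=1$, because $\bar y^1=x^0$. Let $n\ge2$. By \eqref{rec},
\[
\|g_{n-1}\|\le\|g_{n-2}\|+L\|y^{n-1}-y^{n-2}\|\le5LV_{n-1},
\]
so $V_n\le6V_{n-1}$. Neither condition in \eqref{stop} held at step $n-1$. Hence $D_n\ge LV_{n-1}^2/8\ge LV_n^2/288$ and $LV_n\ge(n-1)\tau/2\ge n\tau/4$. The last two bounds follow from these two inequalities.

(b) By (a), $D_n\ge cn\tau V_n$, so it suffices to show $V_n\ge\tau/(72\sqrt{L\nu})$. This follows from (a) if $\nu=L$. Suppose that it fails and $\nu<L$. Then
\[
n\le\frac{4LV_n}{\tau}\le\frac1{18}\sqrt{\frac L\nu},\qquad nV_n\le\frac{\tau}{4\nu}.
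\]
The points $y^0,\dots,y^{n-1}$ lie within $nV_n$ of $x^0$. By \eqref{nu1}, $\|\nabla^2f-\nabla^2f(x^0)\|\le\nu$ on their convex hull. With $h=y^{j+1}-y^j$, integration by parts gives
\[
\delta_j=\int_0^1\big(\tfrac12-s\big)\big(\nabla^2f(y^j+sh)-\nabla^2f(x^0)\big)[h,h]\,ds .
\]
For $j\le n-2$ we have $\|h\|\le3V_n$, so $\sum_{j\le n-2}|\delta_j|\le\frac94n\nu V_n^2\le\frac18LV_n^2$. Lemma~\ref{Energy}, applied at an index where $\|v_j\|=V_n$, yields $D_n\ge LV_n^2/8$. The epoch therefore ended by the second condition in \eqref{stop}.

On the same convex hull, $\nabla f$ differs from an affine map by at most $\nu nV_n$. Since $\sum_{j<n}g_j=-Lv_n$,
\[
\|\nabla f(\bar y^n)\|\le L\|v_n\|/n+2\nu nV_n\le\tau .
\]
So the epoch is successful, which is a contradiction.
\end{proof}

Our hard functions are defined on the space $\R^{d_1\times d_2}$ of matrices with the Frobenius norm. Let $e=(1,0,\dots,0)\in\R^{d_2}$ be a row vector. We identify a column vector $w$ with the matrix $we$, whose other columns vanish. For a subspace $Y\subset\R^{d_2}$, let $\Pi_Y$ be the orthogonal projection onto $Y$, and let $\cZ_Y$ be the space of matrices with all rows in $Y$. This space is invariant under left multiplication.

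Call $Y$ \emph{$\eta$-generic} if $\|\Pi_Ye\|\le\eta$, where $0<\eta\le1/2$. In that case, for $Z\in\cZ_Y$ and a column vector $w$,
\begin{equation}\label{orth}
|\ip Zw|\le\eta\|Z\|\|w\|,\qquad\text{and hence}\qquad
\|Z+w\|^2\ge\tfrac34\max\{\|Z\|^2,\|w\|^2\}.
\end{equation}
The same inequalities hold on any subset of the rows.

\begin{lemma}\label{Rotation}
Let $d_2\ge4d_1(T+1)/\eta^2$, and let $F\in C^1(\R^{d_1\times d_2})$ have minimum $0$. Let $E_0\subset\dots\subset E_T$ be subspaces of $\R^{d_1}$. Suppose that, for every $\eta$-generic $Y$,
\[
\nabla F(\cZ_Y+E_j)\subset\cZ_Y+E_{j+1}\quad(0\le j<T),\qquad F>\varepsilon\ \text{ on }\cZ_Y+E_T .
\]
Then for every randomized method with $T$ queries there is an orthogonal map $Q$ of $\R^{d_1\times d_2}$ such that the method reaches accuracy $\varepsilon$ on $F\circ Q$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Draw $Q$ from the Haar measure. By averaging over the seed, it suffices to bound the success probability of a deterministic method. Let $x_1,\dots,x_T$ be its queries, let $x_{T+1}$ be its output, and put $\hat x_j=Qx_j$. We construct independent standard Gaussian matrices $Z_1,\dots,Z_{T+1}$ such that, almost surely,
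\begin{equation}\label{span}
\hat x_j\in\operatorname{span}\{Z_1,\dots,Z_j,\nabla F(\hat x_1),\dots,\nabla F(\hat x_{j-1})\}.
\end{equation}

We reveal $Q$ gradually. At each moment, the revealed data determine a subspace $V$ and the restriction $Q^\top|_V$, and conditionally on these data $Q$ is uniform among the orthogonal maps with this restriction. By invariance of the Haar measure, this remains true if we reveal independent random variables. It also remains true if we reveal $Qh$ or $Q^\top h$ for an already determined $h$, and add $Qh$ or $h$, respectively, to $V$.

Before step $j$, let $V$ be the span of $Z_i$ and $\nabla F(\hat x_i)$ for $i<j$, and suppose that all previous answers have been revealed. Then $x_j$ is determined and $\dim V\le2T<d_1d_2$. Choose a unit $h\perp Q^\top V$ with $x_j\in Q^\top V+\R h$. Conditionally, $Qh$ is uniform on the unit sphere of $V^\perp$. For a fresh standard Gaussian matrix $Z'$, set
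\[
Z_j=\Pi_VZ'+\|\Pi_{V^\perp}Z'\|\,Qh .
\]
This is a standard Gaussian matrix independent of the revealed data. Almost surely $V+\R Qh=V+\R Z_j$, which gives \eqref{span}. Reveal $Z'$ and $Qh$; this determines $\hat x_j$, $F(\hat x_j)$ and $\nabla F(\hat x_j)$. Then reveal the gradient $Q^\top\nabla F(\hat x_j)$. This completes step $j$.

Let $Y$ be the span of all rows of $Z_1,\dots,Z_{T+1}$. Its law is rotation invariant, so $\mathbb E\|\Pi_Ye\|^2\le d_1(T+1)/d_2\le\eta^2/4$. Thus $Y$ is $\eta$-generic with probability at least $3/4$. On this event, \eqref{span} gives $\hat x_{j+1}\in\cZ_Y+E_j$ by induction, and so $F(\hat x_{T+1})>\varepsilon$.
\end{proof}

The next lemma is the classical lower bound for quadratics \cite{NY,Greenbaum}, in the randomized form that we need.

\begin{lemma}\label{Quadratic}
If $2\varepsilon\le\Delta'\le\min\{\Delta,\mu R^2/2\}$, then $\cN(\varepsilon,\Delta,R)\ge c\sqrt\kappa\log(\Delta'/\varepsilon)$.
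\end{lemma}
\begin{proof}
Let $\lambda_0,\dots,\lambda_T$ be the extremal points of the Chebyshev polynomial of degree $T$ for $[\mu,L]$, normalized to have maximum $1$ there. For $T=0$ take $\lambda_0=\mu$. Let $\ell_j$ be the value at $0$ of the $j$th Lagrange basis polynomial. The signs of the $\ell_j$ alternate, so $\Theta=\sum_j|\ell_j|$ is the absolute value of the Chebyshev polynomial at $0$. Hence $\Theta\le\rho^{-T}$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Let $A=\operatorname{diag}(\lambda_j)$, choose $w$ with $\lambda_jw_j^2=2\Delta'|\ell_j|/\Theta$, and put $F(x)=\frac12\ip{A(x-w)}{x-w}$ on $\R^{(T+1)\times d_2}$. Then $F(0)=\Delta'$ and $\|w\|^2\le2\Delta'/\mu\le R^2$. So all rotations of $F$ belong to $\mathcal F(\Delta,R)$.

The spaces $E_j=\operatorname{span}\{Aw,\dots,A^jw\}$ satisfy the inclusions in Lemma~\ref{Rotation}. If $x\in\cZ_Y+E_T$, then $x-w=Z-q(A)w$, where $Z\in\cZ_Y$, $\deg q\le T$ and $1=q(0)=\sum_j\ell_jq(\lambda_j)$. By \eqref{orth} with $\eta=1/2$ and the Cauchy--Schwarz inequality,
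\[
F(x)\ge\frac38\|A^{1/2}q(A)w\|^2=\frac{3\Delta'}{4\Theta}\sum_j|\ell_j|q(\lambda_j)^2\ge\frac{3\Delta'}{4\Theta^2}\ge\frac34\rho^{2T}\Delta' .
\]
Thus $T$ queries can suffice only if $\frac34\rho^{2T}\Delta'\le\varepsilon$. The claim follows because $\log(1/\rho)\le7/\sqrt\kappa$ for $\kappa\ge2$.
\end{proof}

The last lemma provides a block of the type used in \cite{Zhou}.

\begin{lemma}\label{Block}
For each integer $m\ge1$ there are a symmetric tridiagonal matrix $A\in\R^{3m\times3m}$, a vector $a$ supported on the first $m$ coordinates, and a vector $b$ supported on the last $m$ coordinates, such that
\[
I\preceq A\preceq433m^2I,\qquad\|a\|,\|b\|\le5,\qquad
\ip a{A^{-1}a}=\ip b{A^{-1}a}=1\le\ip b{A^{-1}b}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the path Laplacian, $\ip{Pw}w=\sum_j(w_{j+1}-w_j)^2$, and let $A=I+108m^2P$. Let $a',b'$ be the indicator vectors of the first and last $m$ coordinates, divided by $\sqrt m$, and let $w=A^{-1}a'$. Since $P$ annihilates constants, the entries of $w$ have mean $1/(3\sqrt m)$. Since $108m^2\ip{Pw}w\le\ip{a'}w\le1$, any two entries differ by at most $\sqrt{3m\ip{Pw}w}\le1/(6\sqrt m)$. Hence $\ip{a'}w$ and $\ip{b'}w$ lie in $[1/6,1/2]$. Take $a=a'/\sqrt{\ip{a'}w}$ and $b=b'\sqrt{\ip{a'}w}/\ip{b'}w$. The last inequality in the statement is the Cauchy--Schwarz inequality for $A^{-1}$.
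\end{proof}

\subsection{Proof of Theorem \ref{Upper}}
\begin{proof}
Let $x\in B$ satisfy $f(x)-f_*\le\Delta$ and be at distance at least $\sqrt{2\Delta/L}$ from $\partial B$. Then
\begin{equation}\label{gradbound}
\|\nabla f(x)\|\le\sqrt{2L\Delta},
\end{equation}
since otherwise a step of length $\sqrt{2\Delta/L}$ along $-\nabla f(x)$ would give a value below $f_*$.

Let $\tau_k=2^{-k}\|\nabla f(x_{\rm in})\|$, $t_k=\tau_k^2/\mu$ and $q_k=\min\{1,\Delta/t_k\}$. By \eqref{gradbound}, $t_k\le2\kappa\Delta$. Let stage $k$ consist of the epochs with tolerance $\tau_k$. As long as the method stays in $B$, the PL inequality at $\bar y^n$ shows that the gap at the end of stage $k$ is at most $t_k/2$. The initial gap is at most $t_0/2$, and $f(x)$ never increases. So the gap at the start of stage $k$ is at most $2q_kt_k$. This also bounds the sum of the numbers $D_n$ over the epochs of the stage.

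\emph{Confinement.} Up to step $n$, an epoch stays within $nV_n$ of its starting point. By Lemma~\ref{Epoch}(a), the sum of these radii over all epochs, including an unfinished one, is at most
\begin{equation}\label{length}
C\sum_k\Big(\frac{q_kt_k}{\tau_k}+\frac{\tau_k}L\Big)\le C'\sqrt{\Delta/\mu},
\end{equation}
where $C'$ is absolute. This estimate is valid as long as all generated points lie in $B$.

Take $C_*=C'+20$ and argue by induction on the steps. The first step of an epoch has length at most $\sqrt{2\Delta/L}$, by \eqref{gradbound}. If an epoch continues after step $n$, then $V_n\le\sqrt{8\Delta/L}$. Hence $y^n\in B$, and the estimate in the proof of Lemma~\ref{Epoch}(a) gives $\|x^{n+1}-x^n\|\le6V_n\le17\sqrt{\Delta/L}$. In both cases the new points lie in $B$, so \eqref{length} applies to them too. Thus the method never leaves $B$.

\emph{Number of steps.} Apply Lemma~\ref{Epoch}(b) to the unsuccessful epochs and Lemma~\ref{Epoch}(a) to the remaining one. It follows that stage $k$ is finite, and that its number of steps is at most
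\[
Cq_k\frac{\sqrt{L\nu(t_k)}}{\mu}+C\sqrt{\kappa q_k}+1\le C\sqrt{q_k}\,\frac{\sqrt{L\nu(t_k)}}{\mu}.
\]
Here we used $2\kappa q_k\ge1$. In particular the gap tends to zero, and by \eqref{length} the points converge.

If $t_0\le2\varepsilon$, the initial point has the required accuracy. Otherwise it suffices to complete the stages with $t_k>\varepsilon/2$. For $t_k>\Delta$, \eqref{nu2} bounds the number of steps by $C(\Delta/t_k)^{3/8}\sqrt{L\nu(\Delta)}/\mu$. These bounds sum to at most $C\,\cI(\Delta/2,\Delta)$. For $\varepsilon/2<t_k\le\Delta$, the number of steps is at most $C\,\cI(t_{k+1},t_k)$. The total is at most $C\,\cI(\varepsilon/8,\Delta)\le C\,\cI(\varepsilon,\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{Minimax}}
\begin{proof}
\textbf{Step 1: the upper bound.}
If $\Delta\le\Delta_R$, apply Theorem~\ref{Upper}. Otherwise $R<\infty$; let $x_*$ be a minimizer with $\|x_*\|\le R$. Since $\nabla^2f(x_*)\succeq0$, on the ball $\|x\|\le R$ we have
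\[
\nabla^2f\succeq-\min\{L,\omega(2R)\}I\succeq-2\bar\omega(R)I .
\]
So $h(x)=f(x)+\bar\omega(R)\|x\|^2$ is convex and $3L$-smooth on this ball, and $h(x_*)\le f_*+\Delta_R$.

For a convex $L_h$-smooth function on a ball of radius $R$, the method of \cite[Theorem~2]{Nesterov} queries only points of the ball and has error at most $2L_hR^2/k^2$ after $k$ queries. With $k=\lceil\sqrt\kappa\rceil$ we obtain a point with $f-f_*\le7\Delta_R$. Start restarted NAG from the better of this point and $0$. The total cost is at most $C\sqrt\kappa+C\,\cI(\varepsilon,7\Delta_*)\le C\,\cI(\varepsilon,\Delta_*)$.

\medskip
\textbf{Step 2: the scales of the hard function.}
Let $K\ge2$ be a large absolute constant, to be fixed in Steps 4 and 5, and let $K'=40K^2$. For $k\ge1$ put
\[
t_k=2^{-k-2}\Delta_*/K,\qquad\nu_k=\nu(t_k).
\]
Let $J^*$ be the number of $k$ with $t_k\ge\varepsilon$. Let $J$ be the number of $k\le J^*$ with $\nu_k\ge K'\mu$. In Steps 2--6 we assume $J\ge1$ and prove
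\begin{equation}\label{chainbound}
\cN(\varepsilon,\Delta,R)\ge c\,\Sigma,\qquad\Sigma:=\sum_{k=1}^J\frac{\sqrt{L\nu_k}}{\mu}.
\end{equation}
For $k\le J$ define $m_k,n_k,r_k,R_k$ by
\[
m_k=\big\lfloor\sqrt{L/\nu_k}\big\rfloor,\qquad
n_k=\Big\lfloor\frac{\nu_k}{K^2\mu}\Big\rfloor,\qquad
\nu_kn_kr_k^2=Kt_k=\bar\omega(R_k)R_k^2 .
\]
The function $r\mapsto\bar\omega(r)r^2$ is an increasing bijection of $(0,\infty)$, so $R_k$ is well defined and decreases with $k$.

We have $r_k\ge\sqrt{\mu t_k}/\nu_k$, so \eqref{nu1} gives $\omega(r_k)\ge\nu_k$. Hence $\bar\omega(\sqrt{n_k}r_k)\,n_kr_k^2\ge Kt_k$, which means $R_k\le\sqrt{n_k}r_k$. In turn this gives $\bar\omega(R_k)\ge\nu_k>\mu$. We record
\begin{equation}\label{scales}
R_k\le\sqrt{n_k}\,r_k,\qquad\nu_k\le\omega(r_k),\qquad\nu_k\le\bar\omega(R_k)\le\min\{L,\omega(R_k)\}.
\end{equation}
If $R<\infty$, then $R_k\le R$, and \eqref{mod} for $\bar\omega$ gives $(R_k/R)^3\le Kt_k/\Delta_R\le2^{-k-2}$. Therefore
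\begin{equation}\label{dist}
\sum_{k\le J}R_k^2\le R^2 .
\end{equation}

\medskip
\textbf{Step 3: the hard function.}
Fix $C^\infty$ functions $\sigma,\chi,\varphi$ on $\R$ as follows.
\begin{itemize}
\item $\sigma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.
\item $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
\item $\varphi(0)=2$ and $0\le\varphi'\le1$, with $\varphi'=1$ on $[-1,2]$ and $\varphi'=0$ outside $[-2,3]$.
\end{itemize}
Thus $0\le\varphi(s)\le\min\{5,2+|s|\}$. For $p\in[0,5]$ and $s\in\R$ let
\[
\Psi(p,s)=p+(5-p)\,\sigma(s-\tfrac14)+\big[1-(1-\sigma(p))(1-\sigma(s))\big]\varphi(s).
\]
Direct differentiation gives the following properties.
\begin{enumerate}
\item[(P1)] $0\le\Psi\le7+|s|$ and $\partial_s\Psi\ge0$.
\item[(P2)] If $\max\{p,s\}\le\frac14$, then $\Psi=p$ and $\partial_s\Psi=0$.
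\item[(P3)] If $s\le\frac12$, then $\partial_p\Psi\ge1$.
\item[(P4)] If $\max\{p,s\}\ge\frac12$, then $\partial_s\Psi\ge\varphi'(s)$.
\item[(P5)] If $s\ge\frac34$, then $\Psi=5+\varphi(s)$, $\partial_p\Psi=0$ and $\partial_s\Psi=\varphi'(s)$.
\end{enumerate}
Below, $p$ measures progress along a chain of blocks and $s$ is the position of a switch. By (P3), the chain is driven while the switch is off. By (P4), progress turns the switch on, and the switch then holds itself on. By (P5), it then removes all forces from the chain.

The rows of $x\in\R^{d_1\times d_2}$ are divided into $J$ groups. Group $k$ consists of $n_k$ blocks of $3m_k$ rows each, written $r_ku_{k,1},\dots,r_ku_{k,n_k}$, and one further row, written $R_kz_k$. This fixes $d_1$. None of our constants depends on $d_1$ or $d_2$. Let $A_k,a_k,b_k$ be given by Lemma~\ref{Block} with $m=m_k$. For $\|b\|\le5$ put
\[
s_b(u)=\chi(\|u\|/\varrho)\ip bu ,
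\]
where $\varrho\ge1$ is an absolute constant fixed in Step 4. Note that $\nabla s_b(u)\in\operatorname{span}\{b,u\}$, and that $\|\nabla s_b\|$ has a bound independent of $\varrho$. Define
\[
\gamma_{k,0}=1,\qquad\gamma_{k,i}=\sigma\big(s_{b_k}(u_{k,i})\big),\qquad
p_k=\frac1{n_k}\sum_{i=1}^{n_k}\gamma_{k,i-1}\,\varphi(\ip{a_k}{u_{k,i}}),
\]
\[
s_k=s_e(z_k),\qquad\theta_0=1,\qquad\theta_k=\sigma(s_k).
\]
The hard function is
\begin{equation}\label{hard}
F=\sum_{k=1}^Jt_kF_k,\qquad
F_k=\frac1{2n_k}\sum_{i=1}^{n_k}\ip{A_ku_{k,i}}{u_{k,i}}+\frac12\|z_k\|^2+\frac{15}2-\theta_{k-1}\Psi(p_k,s_k).
\end{equation}
It is $C^\infty$. By (P1), $F_k\ge\frac12(\|z_k\|-1)^2\ge0$. At the point where all $u_{k,i}=0$ and all $z_k=e$, (P5) gives $F=0$. This minimizer has norm at most $R$, by \eqref{dist}. Also $F(0)\le15t_1\le\Delta$.

\medskip
\textbf{Step 4: the PL inequality.}
Put $G_{k,i}=(n_k/t_k)\,\partial F/\partial u_{k,i}$ for $i\ge1$, and $G_{k,0}=t_k^{-1}\,\partial F/\partial z_k$. Dropping the index $k$ where possible, and evaluating the derivatives of $\Psi$ at $(p_k,s_k)$, we have
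\begin{equation}\label{G}
\begin{aligned}
G_i&=Au_i-\theta_{k-1}\,\partial_p\Psi\cdot\big(\gamma_{i-1}\varphi'(\ip a{u_i})\,a+\xi_i\nabla s_b(u_i)\big),\\
G_0&=z-\big(\theta_{k-1}\,\partial_s\Psi+\xi_0\big)\nabla s_e(z).
\end{aligned}
\end{equation}
Here
\[
\xi_i=\sigma'(s_b(u_i))\,\varphi(\ip a{u_{i+1}})\ge0,\qquad
\xi_0=\tfrac12\sigma'(s_k)\,\Psi(p_{k+1},s_{k+1})\ge0,
\]
except that $\xi_{n_k}=0$, and $\xi_0=0$ when $k=J$. Hence $\|Au_i-G_i\|$ and $\|z-G_0\|$ are at most an absolute constant $C_0$, which is independent of $\varrho$ and $K$. We fix $\varrho=C_0+1$.

Let $S_k=\|G_0\|^2+n_k^{-1}\sum_{i\ge1}\|G_i\|^2$. Since $A\succeq I$,
\begin{equation}\label{crude}
F_k\le S_k+C_1,\qquad C_1=2C_0^2+\tfrac{15}2 .
\end{equation}
We claim that
\begin{equation}\label{claim}
\theta_{k-1}=1\ \text{ and }\ \max_{0\le i\le n_k}\|G_{k,i}\|\le\tfrac1{20}
\quad\Longrightarrow\quad\theta_k=1\ \text{ and }\ F_k\le S_k .
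\end{equation}
Assume the left side. Then $\|u_i\|,\|z\|<\varrho$, so the cutoffs in group $k$ are inactive. In particular
\begin{equation}\label{switch}
s_k=\ip{G_0}e+\partial_s\Psi+\xi_0\ge\partial_s\Psi-\tfrac1{20}\ge-\tfrac1{20}.
\end{equation}

Suppose first that $s_k\le\frac12$, so that $\partial_p\Psi\ge1$. Let $i\ge1$ satisfy $\gamma_{i-1}=1$, and put $\zeta=\partial_p\Psi\cdot(\varphi'(\ip a{u_i})+\xi_i)\ge0$. Solving \eqref{G} for $u_i$ and using Lemma~\ref{Block}, we get
\[
|\ip a{u_i}-\zeta|\le\tfrac14,\qquad\ip b{u_i}\ge\zeta-\tfrac14 .
\]
If $\zeta<1$, the first inequality gives $\varphi'(\ip a{u_i})=1$, and so $\zeta\ge1$. Hence $\zeta\ge1$ in any case. It follows that $\gamma_i=1$ and $\varphi(\ip a{u_i})\ge2$. By induction on $i$ we obtain $p_k\ge2$.

We have shown that $\max\{p_k,s_k\}\ge\frac12$, whatever the value of $s_k$. If $s_k<\frac34$, then $\varphi'(s_k)=1$, and (P4) with \eqref{switch} gives $s_k\ge\frac{19}{20}$, a contradiction. So $s_k\ge\frac34$, $\theta_k=1$ and $\xi_0=0$. By (P5) and \eqref{switch}, $s_k\le\frac{21}{20}$. Hence $\Psi=7+s_k$, $G_0=z-e$ and $G_i=Au_i$, so that
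\[
F_k=\frac1{2n_k}\sum_i\ip{Au_i}{u_i}+\frac12\|z-e\|^2\le S_k .
\]
This proves \eqref{claim}.

Let $j$ be the first group in which some $\|G_{j,i}\|$ exceeds $\frac1{20}$. Then $400n_jS_j\ge1$. We use \eqref{claim} for $k<j$, \eqref{crude} for $k\ge j$, and $\sum_{k\ge j}t_k\le2t_j$. This gives
\[
F\le\sum_kt_kS_k+2C_1t_j\le(1+800C_1)\sum_kn_kt_kS_k .
\]
If there is no such $j$, the final bound follows from \eqref{claim} alone. On the other hand, by \eqref{scales} and the definition of $n_k$,
\[
\|\nabla F\|^2=\sum_k\Big(\frac{t_k^2}{R_k^2}\|G_{k,0}\|^2+\frac{t_k^2}{n_k^2r_k^2}\sum_{i\ge1}\|G_{k,i}\|^2\Big)
\ge\sum_k\frac{\nu_k}Kt_kS_k\ge K\mu\sum_kn_kt_kS_k .
\]
So $\|\nabla F\|^2\ge2\mu F$ on the whole space, provided that $K\ge2(1+800C_1)$.

\medskip
\textbf{Step 5: the Hessian.}
In this step all derivatives are taken with respect to $x$, and $C$ is independent of $K$. The quadratic part of \eqref{hard} has a constant Hessian of norm at most
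\[
\max_k\max\{433m_k^2\nu_k,\ \bar\omega(R_k)\}/K\le433L/K .
\]
The remaining terms are $h_k=-t_k\theta_{k-1}\Psi(p_k,s_k)$. We claim that each of the scalar functions $q=p_k$, $q=s_k$ and (if $k\ge2$) $q=s_{k-1}$ satisfies
\begin{equation}\label{q}
\|\nabla q\|\le\frac C{R_k},\qquad\|\nabla^2q\|\le\frac C{R_k^2},\qquad
t_k\|\nabla^2q(x)-\nabla^2q(y)\|\le\frac CK\,\omega(\|x-y\|).
\end{equation}
For $s_k$ and $s_{k-1}$, the derivative of order $l\le3$ has norm at most $CR_k^{-l}$. This gives \eqref{q}, because \eqref{scales} and \eqref{mod} imply
\begin{equation}\label{big}
\frac{t_k}{R_k^2}\min\Big\{1,\frac{\|x-y\|}{R_k}\Big\}\le\frac1K\,\omega(\|x-y\|).
\end{equation}
Each summand of $n_kp_k$ has derivatives of order $l\le3$ bounded by $Cr_k^{-l}$. Summands whose indices have the same parity depend on disjoint sets of variables. Hence $\|\nabla p_k\|\le C/(\sqrt{n_k}r_k)$, $\|\nabla^2p_k\|\le C/(n_kr_k^2)$, and
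\[
t_k\|\nabla^2p_k(x)-\nabla^2p_k(y)\|\le\frac{C\nu_k}K\min\Big\{1,\frac{\|x-y\|}{r_k}\Big\}.
\]
By \eqref{scales} and \eqref{mod}, $p_k$ also satisfies \eqref{q}.

Now write $h_k=t_k\psi(q_1,q_2,q_3)$, where the $q_l$ are these scalar functions and the derivatives of $\psi$ up to order three are bounded by an absolute constant. (For $k=1$ there are only two arguments.) Then
\[
\nabla^2h_k=t_k\sum_l\partial_l\psi\,\nabla^2q_l+t_k\sum_{l,l'}\partial_l\partial_{l'}\psi\,\nabla q_l\otimes\nabla q_{l'} .
\]
As functions of $x$, the factors $\partial_l\psi$, $\partial_l\partial_{l'}\psi$ and $R_k\nabla q_l$ are bounded by $C$ and are $(C/R_k)$-Lipschitz. From \eqref{q} and \eqref{big} we obtain
\[
\|\nabla^2h_k\|\le\frac{Ct_k}{R_k^2}\le\frac{CL}K,\qquad
\|\nabla^2h_k(x)-\nabla^2h_k(y)\|\le\frac CK\,\omega(\|x-y\|).
\]
The $h_k$ with $k$ of the same parity depend on disjoint sets of variables, so summing over $k$ costs only a factor $2$. We now fix $K$ large enough for this step and for Step 4. Then $F$ and all its rotations belong to $\mathcal F(\Delta,R)$.

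\medskip
\textbf{Step 6: the progress of a method.}
For $k\le J$, $1\le i\le\lfloor n_k/20\rfloor$ and $m_k\le\ell\le2m_k$, let $E(k,i,\ell)\subset\R^{d_1}$ consist of the vectors supported on the following rows: the groups before $k$, the blocks before $i$ in group $k$, and the first $\ell$ rows of block $i$. In lexicographic order these spaces form a chain $E_0\subset\dots\subset E_T$. Since $n_k\ge40$,
\[
T\ge\sum_{k\le J}\lfloor n_k/20\rfloor\,m_k\ge\frac{\Sigma}{160K^2}.
\]

Let $\eta=1/(100\varrho)$, let $Y$ be $\eta$-generic, and let $x\in\cZ_Y+E(k,i,\ell)$. Let $(u,b)$ be one of the pairs $(u_{k,i'},b_k)$ with $i'\ge i$, or $(z_{k'},e)$ with $k'\ge k$. Then $u=Z+w$, where the rows of $Z$ lie in $Y$ and $w$ is a column vector orthogonal to $b$. If $\|u\|\ge2\varrho$, then $s_b(u)=0$. Otherwise \eqref{orth} gives
\[
|s_b(u)|\le5\eta\|Z\|\le10\eta\|u\|\le\tfrac15 .
\]
So $\sigma$ and $\sigma'$ vanish at all these values $s_b(u)$. In particular $p_k\le5i/n_k\le\frac14$, and (P2) applies in group $k$.

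Now read off the gradient from \eqref{G}. In the blocks after $i$, in the row $z_k$, and in all later groups, only the quadratic terms contribute, and their rows lie in $Y$. In block $i$ the gradient is a combination of $A_ku_{k,i}$ and $a_k$, where $A_k$ is tridiagonal and $a_k$ is supported on the first $m_k\le\ell$ rows. In each earlier block it is a combination of $Au,u,a,b$, and in each earlier switch row it is a combination of $z,e$. Hence $\nabla F(\cZ_Y+E_j)\subset\cZ_Y+E_{j+1}$ for all $j<T$.

Finally, (P2) gives $F(x)\ge t_kF_k\ge7t_k>\varepsilon$. Lemma~\ref{Rotation}, with $d_2$ large, proves \eqref{chainbound}.

\medskip
\textbf{Step 7: the remaining scales.}
The bound \eqref{chainbound} is trivial if $J=0$. Suppose $J<J^*$. We claim that $t_{J+1}\le K'^2\mu R^2$. If not, then $t_{J+1}\le\Delta_R$ forces $\bar\omega(R)>K'^2\mu$, and also $\sqrt{\mu t_{J+1}}/(K'\mu)>R$. Then $K'\mu\le L$ and $K'\mu\le\omega\big(\sqrt{\mu t_{J+1}}/(K'\mu)\big)$. This gives $\nu_{J+1}\ge K'\mu$, contrary to the definition of $J$.

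Put $C_2=3+2\log_2K'$. If $J^*-J>C_2$, then Lemma~\ref{Quadratic} applies with $\Delta'=t_{J+1}/(2K'^2)$ and gives
\begin{equation}\label{quadbound}
\cN(\varepsilon,\Delta,R)\ge c\sqrt\kappa\,(J^*-J-C_2).
\end{equation}
Otherwise \eqref{quadbound} is trivial. Choose $c_0$ so small that $\varepsilon\le c_0\Delta_*$ implies $J^*\ge2C_2$. Since $\Sigma\ge\sqrt\kappa\,J$, we then have $\Sigma+\sqrt\kappa(J^*-J)\ge2C_2\sqrt\kappa$. Adding \eqref{chainbound} and \eqref{quadbound}, with a common constant, yields
\[
\cN(\varepsilon,\Delta,R)\ge c\big(\Sigma+\sqrt\kappa\,(J^*-J)\big)\ge c\sum_{k=1}^{J^*}\frac{\sqrt{L\nu_k}}{\mu}\ge c\,\cI(\varepsilon,\Delta_*).
\]
The last inequality follows from \eqref{nu2}, since $t_{J^*+1}<\varepsilon$ and $\Delta_*=8Kt_1$.
\end{proof}

\subsection{Proof of Theorem \ref{Radius}}
\begin{proof}
By Theorem~\ref{Minimax} and the monotonicity of $\nu$, we have $A(R)\le C\sqrt{\nu(\Delta_R)/\mu}$. Taking $\varepsilon=c_0\Delta_R$ and using \eqref{nu2} gives the reverse inequality up to a constant. It remains to show
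\[
\Gamma^{3/4}\mu\le\nu(\Delta_R)\le\Gamma\mu .
\]
Put $\tau=\sqrt{\mu\Delta_R}=\sqrt\Gamma\,\mu R$. The upper bound is trivial if $\Gamma\mu=L$. Otherwise it follows from $\omega(\tau/(\Gamma\mu))\le\omega(R)\le\Gamma\mu$. The lower bound is trivial if $\Gamma=1$. Otherwise $\omega(R)\ge\Gamma\mu$, and \eqref{mod} gives
\[
\omega\big(\tau/(\Gamma^{3/4}\mu)\big)=\omega(\Gamma^{-1/4}R)\ge\Gamma^{3/4}\mu .
\]
Since $\Gamma^{3/4}\mu\le L$, the lower bound follows.
\end{proof}

\section{Examples}\label{Sec4}
We evaluate Theorem~\ref{Minimax} for several moduli. Throughout, $\varepsilon\le c_0\Delta_*$.

\medskip\noindent\textbf{(i) The two extreme classes.}
If $\omega\equiv0$, then $f$ is quadratic and $\nu\equiv\mu$, so $\cN\approx\sqrt\kappa\log(\Delta_*/\varepsilon)$. If $\omega\equiv2L$, the modulus imposes no restriction and $\nu\equiv L$. Then $\cN\approx\kappa\log(\Delta_*/\varepsilon)$, which is the bound of \cite{YFL}, here for randomized methods. In this case $\Gamma=\kappa$ and $A(R)\approx\Gamma^{1/2}$.

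\medskip\noindent\textbf{(ii) Lipschitz Hessians.}
Let $\omega(r)=Hr$. Then $\hat\nu(\sqrt{\mu t})=\mu\,(H^2t/\mu^3)^{1/4}$, and integration gives
\begin{align*}
\cN(\varepsilon,\Delta,\infty)&\approx\sqrt\kappa\,\Big[\Big(\frac{H^2\Delta}{\mu^3}\Big)^{1/8}+\log\frac\Delta\varepsilon\Big]
&&\text{if }H^2\Delta\le\kappa^4\mu^3,\\
\cN(\varepsilon,\infty,R)&\approx\sqrt\kappa\,\Big[\Big(\frac{HR}{\mu}\Big)^{3/8}+\log\frac{HR^3}\varepsilon\Big]
&&\text{if }\mu\le HR\le L .
\end{align*}
Thus the cost of replacing strong convexity by the PL inequality is an additive term that does not depend on $\varepsilon$. For fixed $L,H,\Delta$ and $\mu\to0$, this term has exact order $\kappa^{7/8}$. In the second case $A(R)\approx\Gamma^{3/8}$, and the radius of acceleration is of order $\mu/H$.

\medskip\noindent\textbf{(iii) H\"older Hessians.}
Let $\omega(r)=Hr^p$ with $0<p\le1$. Then $\hat\nu(\tau)=(H\tau^p)^{1/(1+p)}$. If $\mu\le HR^p\le L$, then, with constants depending only on $p$,
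\[
\cN(\varepsilon,\infty,R)\approx\sqrt\kappa\,\Big[\Big(\frac{HR^p}{\mu}\Big)^{\frac{2+p}{4+4p}}+\log\frac{HR^{2+p}}\varepsilon\Big].
\]

\medskip\noindent\textbf{(iv) A logarithmic modulus.}
Let $\omega(r)=L/\log(3+1/r)$, $\Delta=L$ and $R=\infty$. For $t\le L$, the number $\lambda=L/\log(\kappa L/t)$ satisfies $\omega(\sqrt{\mu t}/\lambda)\approx\lambda$, so $\nu(t)\approx\max\{\mu,\lambda\}$. For $\varepsilon\le L/\kappa$ we obtain
\[
\cN(\varepsilon,L,\infty)\approx\kappa\sqrt{\log(L/\varepsilon)}+\sqrt\kappa\,\log(L/\varepsilon).
\]
Every function in this class is $C^2$, so NAG is locally accelerated on it by \cite{FY}. Even so, the accelerated term dominates the worst-case cost only when $\log(L/\varepsilon)$ is at least of order $\kappa$.

\section{Conclusion}\label{Sec5}
For every modulus of continuity of the Hessian and all $\varepsilon\le c_0\Delta_*$, we have determined the dimension-free first-order complexity of $C^2$ functions under the PL inequality, up to absolute constants. The result gives both the size of the region in which acceleration is possible and the cost of reaching that region. Restarted NAG attains the optimal bound in terms of the initial gap without knowing $\mu$ or $\omega$, and randomization does not improve the order. Our hard functions have high dimension, and the optimal bound in terms of the initial distance uses a preliminary phase that knows $R$ and $\bar\omega(R)$. We have not determined the complexity in a fixed dimension, or whether that phase can be omitted.

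\end{document}
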